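# Coding Gaps and a Sharp Speed Threshold for Broadcast Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much coding can help in offline broadcast scheduling. A server holds $n$ pages of unit size and sends one page's worth of data per time slot over a lossless channel. We allow this data to be any function of the pages. Clients know the code, but they have no caches and hear only what is sent after they arrive. The *coding gap* is the worst-case ratio between the best average response times without and with coding. As usual, many requests may arrive at once.

We show that the coding gap is $\Theta(\sqrt n)$, far above the polylogarithmic integrality gap of the natural LP relaxation. If the uncoded server may send $s$ pages per slot, the gap remains polynomial in $n$ for every fixed $s$. For fixed $\epsilon\in(0,1)$ and large $n$, it is superpolylogarithmic when $s\le(1-\epsilon)\log_2\log_2 n$, and it is $O(1/\epsilon^3)$ when $s\ge(1+\epsilon)\log_2\log_2 n$. With speed $O(\log\log n)$, an uncoded server can satisfy every request no later than a given code does. The upper bounds hold for all codes, linear or not, and rest on an entropy inequality for laminar families. The lower bounds use only XORs of pages.

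## 1 Introduction

In broadcast scheduling, a server holds pages $1,\dots,n$ and transmits one of them in each time slot $1,2,\dots$. A request for page $p$ arriving at an integer time $t\ge0$ is satisfied in the first slot $c>t$ in which $p$ is transmitted, and its response time is $c-t$. An instance is a finite set of requests, known in advance, and the objective is the average response time. Since identical requests may be repeated, we can give requests positive rational weights. A schedule has *speed* $s$ if it transmits at most $s$ pages per slot.

The known approximation algorithms round a natural LP relaxation, in which a slot may be shared fractionally among several pages. Bansal, Charikar, Khanna and Naor [4] obtained an $O(\sqrt n)$ approximation, and Bansal, Coppersmith and Sviridenko [6] improved it to $O(\log^2n)$. Bansal, Charikar, Krishnaswamy and Li [5] used discrepancy theory to reach $\tilde O(\log^{1.5}n)$, and they proved that the integrality gap is $\Omega(\log n)$. With speed $1+\epsilon$, constant factors are possible, even online [4, 14, 7].

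Our starting point is that the integrality gap instance of [5] is hard only if pages must be sent whole. That instance has a sequence of "permutation intervals", and its fractional solution [5, Claim 3] gives each permuted page half a slot in each of them. A server can run this solution literally, sending first halves of pages in the odd intervals and second halves in the even ones. Every request then waits at most twice its fractional response time, so the server beats all ordinary schedules by a factor $\Omega(\log n)$. This raises a question:

*How much can a server gain by sending arbitrary functions of the pages?*

For multicast throughput, Agarwal and Charikar [1] showed that the advantage of coding equals an integrality gap. One might expect the same here, and hence a polylogarithmic answer.

**The Model.** Page $p$ has content $A_p$ in a finite alphabet $\Sigma$ with $|\Sigma|\ge2$. A *code* specifies, for each slot $t$, a symbol $X_t\in\Sigma$ as a function of $(A_1,\dots,A_n)$. These functions may depend on the instance and are known to the clients. A request for $p$ arriving at time $t$ is satisfied in the first slot $c$ such that $A_p$ is a function of $(X_{t+1},\dots,X_c)$. A code always sends one symbol per slot.

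Let $\mathrm{OPT}_{\rm code}$ be the least average response time over all alphabets and codes. Let $\mathrm{OPT}_s$ be the least average response time of an ordinary (*uncoded*) schedule of integer speed $s$. The *coding gap at speed $s$* is
$$G_s(n)=\sup\ \mathrm{OPT}_s/\mathrm{OPT}_{\rm code},$$
where the supremum is over instances with at most $n$ pages. Sending the pages in cyclic order shows that $G_s(n)\le n$.

Clients start with no information, but they acquire some while they wait. If the server sends $b,\ a\oplus b,\ a$, then $b$ can be decoded from slot 1 and from slots 2–3, while $a$ can be decoded from slots 1–2 and from slot 3. No uncoded schedule of speed 1 does all four things.

Coding for broadcast has mostly been studied when clients have caches [8, 15, 3] or lose packets [11, 9]. Neither happens here. The closest work in spirit is that of Haeupler, Wajc and Zuzic [12], who proved polylogarithmic upper and lower bounds on the coding gap for completion times of multiple unicasts with packets of similar size. We know of no earlier study of $G_s(n)$. The best bounds we can extract from previous work are the $\Omega(\log n)$ above, for $s=1$, and the trivial $n$.

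**Our Results.** We first determine the gap at equal speeds up to a constant factor.

**THEOREM 1.1.** *For every $n$, we have $\frac15\lfloor\sqrt{n/3}\rfloor\le G_1(n)\le4\lceil\sqrt n\rceil$. The lower bound remains true if $\mathrm{OPT}_1$ is replaced by the value of the natural LP relaxation.*

Thus a code can be polynomially better than every fractional schedule. We next show that no constant speed makes up for this.

**THEOREM 1.2.** *For all integers $n,s\ge1$,*
$$\frac{n^{1/(12s2^s)}}{8(s+1)^2}\ \le\ G_s(n)\ \le\ 24\max\{s^3,\ n^{24/2^s}\}.$$

The two exponents differ by a factor $O(s)$, and we do not determine the exact exponent for $s\ge2$. Our methods do give the speed at which the gap disappears, including its leading constant. Logarithms are to base 2.

**THEOREM 1.3.** *Fix $\epsilon\in(0,1)$ and let $n$ be sufficiently large.*

*(i) If $s\le(1-\epsilon)\log\log n$, then $G_s(n)\ge2^{(\log n)^{\epsilon/2}}$.*

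*(ii) If $s\ge(1+\epsilon)\log\log n$, then $G_s(n)=O(1/\epsilon^3)$.*

The upper bounds in Theorems 1.2 and 1.3 hold for each request individually. With a constant factor more speed, no request loses anything.

**THEOREM 1.4.** *For every instance with $n\ge4$ pages and every code that satisfies all its requests, some uncoded schedule of speed $O(\log\log n)$ satisfies each request no later than the code does.*

By Theorem 1.3(i), this speed is optimal up to a constant factor. Finally, for maximum response time the gap at equal speeds is $\Theta(n)$.

**THEOREM 1.5.** *For every $n\ge2$, there is an instance with $n$ pages in which a code satisfies every request within 2 slots, while every uncoded schedule of speed 1 has maximum response time at least $n$.*

The upper bounds start from the fact that coding gives no advantage when the decoding intervals are laminar. We prove this by conditioning on decoded pages, as in the lower bounds for priority encoding [2] and harmonic broadcasting [10]. We then use shifted grids, in the manner of [13], to make general intervals laminar. One grid hierarchy captures only some of the intervals. The main step is a concavity argument showing that a suitably random hierarchy captures about a $1/\log\log n$ fraction of them.

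For the lower bounds, we borrow from [5] the use of geometrically growing intervals with inversely scaled weights. Our packets are XORs in which each intended client can cancel every page but its own, as in the clique covers of Birk and Kol [8]. The difficulty is to create this side information from nothing. We request pages at geometrically growing ages, with a different ratio for each class of pages. A client then learns the younger pages in its packet from their first transmissions, and the older ones from their next transmissions.

**Organization.** Section 2 proves the entropy inequality and the upper bound at equal speeds. Section 3 proves the upper bounds with extra speed. Section 4 contains all the lower bounds.

## 2 Removing the Coding at Equal Speed

**Notation.** Fix a code. An *interval* is a set of consecutive integers. For sets $S$ of slots and $P$ of pages, write $X_S=(X_t)_{t\in S}$ and $A_P=(A_p)_{p\in P}$. A *window for $p$* is an interval $W$ of slots, labelled with $p$, such that $A_p$ is a function of $X_W$. Its first slot, or *start*, is $r(W)$. The window of a request for $p$ arriving at time $t$ is the shortest window for $p$ starting at $t+1$. Its length is the coded response time of the request.

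The following lemma is the only information-theoretic fact we need.

**LEMMA 2.1.** *Let $\mathcal F$ be a finite set of windows. Suppose each $W\in\mathcal F$ is assigned an interval containing it, called its hull, such that*

*(i) any two hulls are nested or disjoint, and*

*(ii) distinct windows for the same page have disjoint hulls.*

*Then there are distinct slots $t(W)\in W$, one for each $W\in\mathcal F$. In particular, if all the windows lie in an interval $I$, then $|\mathcal F|\le|I|$.*

*Proof.* Let $U$ be the union of the windows. The hypotheses pass to subsets of $\mathcal F$, so by Hall's theorem it suffices to prove $|\mathcal F|\le|U|$.

Let the contents of the pages be independent and uniform, and measure entropy in base $|\Sigma|$. For a hull $J$, let $\mathcal F_J$ be the set of windows whose hulls lie in $J$, and let $P_J$ be the set of their pages. We prove by induction on $|J|$ that
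$$H(X_{J\cap U}\mid A_{P_J})\le|J\cap U|-|\mathcal F_J|.\tag{2.1}$$

Let $J_1,\dots,J_k$, with $k\ge0$, be the maximal hulls properly contained in $J$. They are disjoint by (i). Put $P=\bigcup_iP_{J_i}$, and let $Q$ be the set of pages of windows with hull exactly $J$. By (ii), $Q\cap P=\emptyset$ and $|Q|=|\mathcal F_J|-\sum_i|\mathcal F_{J_i}|$. Since $X_{J\cap U}$ determines $A_Q$,
$$\begin{aligned}|Q|+H(X_{J\cap U}\mid A_{P_J})&=H(X_{J\cap U}\mid A_P)\\&\le\sum_iH(X_{J_i\cap U}\mid A_{P_{J_i}})+\Big|(J\cap U)\setminus\bigcup_iJ_i\Big|\\&\le|J\cap U|-\sum_i|\mathcal F_{J_i}|.\end{aligned}$$
This is (2.1). Entropy is nonnegative, so summing (2.1) over the maximal hulls gives $|\mathcal F|\le|U|$. ∎

We now prove the upper bound in Theorem 1.1. Let $R=\lceil\sqrt n\rceil$. In two phases, we construct a random uncoded schedule in which a request with window $W$ has expected response time at most $4R|W|$. In the rest of this section, "window" means the window of some request.

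### 2.1 Phase 1: Serving the Windows That Fit in a Cell

Partition the integers into *big cells* of length $R^2$, with a uniformly random offset. Divide each big cell into *small cells* of length $R$. For each page $p$, select windows as follows.

(a) For each small cell $J$ containing a window for $p$, select one such window and give it hull $J$.

(b) For each big cell $B$ containing a window for $p$, let $W^*$ be such a window with the latest start. Let $J^*$ be the small cell containing $r(W^*)$. If $J^*$ contains no window for $p$, select $W^*$. Its hull runs from the beginning of $J^*$ to the end of $B$.

Each hull is a small cell, or a suffix of a big cell made of whole small cells. So any two hulls are nested or disjoint. When (b) selects a window, every small cell of $B$ used for $p$ in (a) precedes $J^*$. So the hulls of one page are disjoint, and Lemma 2.1 applies.

For each selected window $V$, we transmit its page in slot $t(V)+R$.

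**CLAIM 1.** *A request whose window lies in a small cell has response time at most $2R$. A request whose window lies in a big cell has response time at most $R^2+R$.*

*Proof.* In the first case, rule (a) causes the page to be transmitted in the next small cell.

In the second case, let the request have window $W\subseteq B$. By (a) or (b), some selected window $V\subseteq B$ for its page starts in $J^*$. The slot $t(V)+R$ comes after $J^*$, and hence after $r(W)$. It is also at most $R$ slots past the end of $B$. ∎

### 2.2 Phase 2: Inserting Sweeps

Choose $v\in\{0,\dots,R^3-1\}$ uniformly and independently of Phase 1. The disjoint intervals $(v+jR^3,\ v+jR^3+n]$, for $j\ge0$, are called *sweeps*. In each sweep, keep only the last transmission of each page that occurs there. Fill the other slots with the pages that do not occur. There are exactly enough slots for this.

Every page now occurs in every sweep, so no request waits more than $R^3+n\le2R^3$. A request that Phase 1 satisfied outside the sweeps is not delayed. A request that it satisfied inside a sweep is still satisfied by the end of that sweep. A fixed slot lies in a sweep with probability at most $n/R^3\le1/R$, so the expected additional delay is at most $n/R\le R$.

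A window of length $\lambda$ fails to lie in a small cell with probability at most $(\lambda-1)/R$. It fails to lie in a big cell with probability at most $(\lambda-1)/R^2$. The expected response time of its request is therefore at most
$$2R+\frac{\lambda-1}{R}(R^2+R)+R+\frac{\lambda-1}{R^2}\cdot2R^3\ \le\ 4R\lambda.$$
Averaging over the requests gives $G_1(n)\le4R$. ∎

## 3 Removing the Coding with Extra Speed

Call a set of windows *$C$-separated* if the intervals $[r(W),\ r(W)+C|W|)$ are disjoint for distinct windows $W$ of the same page. The main lemma of this section bounds how many separated windows a code can have.

**LEMMA 3.1.** *Let $R\ge2$ and $m\ge1$ be integers, and let $L=2^m$. Let $\mathcal F$ be a $2R^2$-separated set of windows, each of length at most $R^{L-1}$, all contained in an interval $I$. Then*
$$|\mathcal F|\le\frac{R}{R-1}\,(m+1)\,|I|.$$

We first outline the proof. Each window receives a rank, which is the scale of its distance to the next window for its page. We keep a random arithmetic progression of scales and build laminar hulls from the cells at those scales. Along a stretch of increasing ranks, we count a window when no kept scale separates it from its predecessor, but one separates it from its successor. An individual window may be very unlikely to be counted. However, the shortfalls telescope along the stretch.

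### 3.1 Proof of Lemma 3.1

**Ranks and Runs.** Fix a page, and let its windows be $W_1,\dots,W_K$, with starts $r_1<\dots<r_K$. Put $g_i=r_{i+1}-r_i$ and $g_K=\infty$. The *rank* $e_i$ is the largest integer $e\le L$ with $2R^e\le g_i$. Then
$$R|W_i|\le R^{e_i}\le g_i/2.\tag{3.2}$$
If $e_i=L$, the first inequality follows from the bound on lengths. Otherwise it follows from $2R^{e_i+1}>g_i\ge2R^2|W_i|$. In particular $1\le e_i\le L$.

Split $1,\dots,K$ into maximal *runs* of consecutive indices along which the rank strictly increases. Define
$$e_i^-=\begin{cases}e_i&\text{if $i$ is first in its run,}\\e_{i-1}&\text{otherwise,}\end{cases}\qquad e_i^+=\begin{cases}e_i+1&\text{if $i$ is last in its run,}\\e_{i+1}&\text{otherwise.}\end{cases}$$
Note that $e_i^+-e_i^-\le L$, and that $e_i^-\le e_{i-1}$ whenever $i>1$.

**Random Hulls.** The following random choices are shared by all pages. Choose $h$ uniformly from the list $1,2,\dots,m,m$, which has $m+1$ entries. Choose a uniformly random residue class modulo $2^h$, and call its members *breakpoints*. Independently, choose $z$ uniformly from $\{0,\dots,R^{2L}-1\}$.

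For $j\ge0$, the *level-$j$ cells* are the intervals $(z+aR^j,\ z+(a+1)R^j]$ with $a\in\mathbb Z$. For $j<0$, they are single slots.

Let $b_i$ be the least breakpoint that is at least $e_i$. The hull of $W_i$ runs from the beginning of the level-$(b_i-2^h)$ cell containing $r_i$ to the end of the level-$b_i$ cell containing $r_i$.

Any two hulls, for any pages, are nested or disjoint. If they use the same breakpoint $b$, both are suffixes of level-$b$ cells. If they use breakpoints $b<b'$, the first lies within one level-$(b'-2^h)$ cell, and the second is a union of such cells.

Call $W_i$ *uncut* if it lies in one level-$e_i$ cell. An uncut window lies in its hull. By (3.2), $W_i$ is uncut with probability at least $1-1/R$.

Call $W_i$ *marked* if $[e_i^-,e_i)$ contains no breakpoint and $[e_i,e_i^+)$ contains a breakpoint. This event is independent of $z$.

**CLAIM 2.** *Marked windows for the same page have disjoint hulls.*

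*Proof.* Let $W_i$ and $W_j$ be marked, with $i<j$, and put $\Delta=r_j-r_i$. Since $W_j$ is marked, $b_j-2^h<e_j^-\le e_{j-1}$. By (3.2), the hull of $W_j$ therefore begins strictly after $r_j-R^{e_{j-1}}\ge r_j-\Delta/2$. The hull of $W_i$ ends strictly before $r_i+R^{b_i}$. So it suffices to show $R^{b_i}\le\Delta/2$.

If $b_i=e_i$, this follows from (3.2). Otherwise $e_i<b_i<e_i^+$. Then $i$ is not last in its run, and $b_i\in[e_{i+1}^-,e_{i+1})$. Hence $W_{i+1}$ is unmarked and $j\ge i+2$. This gives $R^{b_i}\le R^{e_{i+1}}\le g_{i+1}/2\le\Delta/2$. ∎

**CLAIM 3.** *The expected number of marked windows in a run of length $k$ is at least $k/(m+1)$.*

*Proof.* For real $d\in[0,L]$, let
$$\psi(d)=\sum_{j=1}^m\min\{1,d/2^j\}+d/2^m.$$
For integer $d$, a given set of $d$ consecutive integers contains a breakpoint with probability $\psi(d)/(m+1)$. Hence
$$(m+1)\Pr[W_i\text{ is marked}]=\psi(e_i^+-e_i^-)-\psi(e_i-e_i^-).\tag{3.3}$$

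The function $\psi$ is increasing and concave, with $\psi(0)=0$ and $\psi(1)=1$. Shifting the summation index shows that $\psi(2d)=\psi(d)+1$ for $1\le d\le L/2$. So for $d,d'\ge1$ with $d+d'\le L$,
$$\psi(d+d')=1+\psi\Big(\frac{d+d'}2\Big)\ge1+\frac{\psi(d)+\psi(d')}2.\tag{3.4}$$

Let $d_1,\dots,d_k\ge1$ be the values of $e_i^+-e_i$ along the run. By (3.4), the sum of (3.3) over the run is
$$\begin{aligned}\psi(d_1)+\sum_{i=2}^k\big(\psi(d_{i-1}+d_i)-\psi(d_{i-1})\big)&\ge\psi(d_1)+\sum_{i=2}^k\Big(1+\frac{\psi(d_i)-\psi(d_{i-1})}2\Big)\\&=k-1+\frac{\psi(d_1)+\psi(d_k)}2\ \ge\ k.\qquad∎\end{aligned}$$

By Claim 2 and Lemma 2.1, at most $|I|$ windows are both marked and uncut, whatever the random choices. By Claim 3 and independence, the expected number of such windows is at least $(1-1/R)|\mathcal F|/(m+1)$. This proves Lemma 3.1. ∎

### 3.2 From Counting to Scheduling

A *job* is a page together with an interval of slots in which it must be transmitted. By Hall's theorem, a finite set of jobs can be scheduled at integer speed $\sigma$ if every interval $I$ contains the intervals of at most $\sigma|I|$ jobs.

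**LEMMA 3.2.** *Let $R\ge2$ and $m\ge1$ be integers with $R^{2^m}\ge n$. For every instance and code, there is an uncoded schedule of speed*
$$\Big\lceil(m+1)\Big(\frac R{R-1}\Big)^2\Big\rceil+1$$
*in which a request with window $W$ has response time at most $3R^3|W|$.*

*Proof.* Use one unit of speed to send all pages cyclically. This handles the requests with $|W|>R^{2^m-1}$, since they wait at most $n\le R|W|$.

Let $C=2R^2$, and write $\hat W=[r(W),\ r(W)+C|W|)$. Go through the windows of the remaining requests in order of increasing length. Select $W$ if $\hat W$ is disjoint from $\hat V$ for all previously selected windows $V$ for the same page. The selected windows are $C$-separated. For each selected $V$, create a job for its page with interval
$$[\,r(V)+C|V|,\ r(V)+RC|V|\,).$$

Suppose this interval lies in $I$. Then $C|V|\le|I|/(R-1)$, so $V$ lies in the interval obtained by extending $I$ to the left by $\lfloor|I|/(R-1)\rfloor$ slots. By Lemma 3.1, there are at most $(m+1)(R/(R-1))^2|I|$ such jobs. So the jobs can be scheduled with the remaining speed.

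Now take a remaining request, with window $W$. Some selected $V$ for the same page has $|V|\le|W|$ and $\hat V\cap\hat W\ne\emptyset$. Thus $r(W)<r(V)+C|V|$ and $r(V)<r(W)+C|W|$. The job of $V$ is therefore transmitted after $r(W)$ and before $r(W)+(R+1)C|W|$. Finally, $(R+1)C\le3R^3$. ∎

*Upper bound in Theorem 1.2.* For $s\le3$, the bound exceeds $n$. For $s\ge4$, take $m=s-3$ and $R=\max\{2s,\lceil n^{1/2^m}\rceil\}$. Then $(R/(R-1))^2\le s/(s-1)$. Since $s(s-2)/(s-1)\le s-1$, the speed in Lemma 3.2 is at most $s$. Also $3R^3\le24\max\{s^3,n^{24/2^s}\}$. ∎

*Proof of Theorem 1.3(ii).* Take $m=\lceil\log\log n\rceil$, and choose $R=O(1/\epsilon)$ with $(R/(R-1))^2\le1+\epsilon/2$. The speed in Lemma 3.2 is at most $(1+\epsilon/2)\log\log n+O(1)$. ∎

### 3.3 Meeting Every Deadline: Proof of Theorem 1.4

**CLAIM 4.** *Let $\mathcal F$ be a set of windows of length at most $n$ inside an interval $I$, such that windows for the same page are disjoint. Then $|\mathcal F|=O(|I|\log\log n)$.*

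*Proof.* Divide the windows of each page into blocks of 16 consecutive windows, with at most 15 left over. At most $|I|$ pages occur, by Lemma 2.1 applied to one window per page with all hulls equal to $I$. So at most $15|I|$ windows are left over in total.

Pick a shortest window from each block. At least seven other members of the block lie on one side of it. The picked windows with at least seven members after them form an 8-separated set. The other picked windows form an 8-separated set for the code obtained by reversing the slots of $I$. Apply Lemma 3.1 to both sets, with $R=2$ and $m=\lceil\log\log(2n)\rceil$. This shows that there are at most $4(m+1)|I|$ blocks. ∎

One unit of speed, used cyclically, satisfies in time all requests whose windows are longer than $n$. Go through the windows of the other requests in order of increasing length. Select a window if it is disjoint from those already selected for its page.

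For a selected $V$, put $\mu=\lceil|V|/2\rceil$, and let $V^*$ be $V$ extended by $|V|$ on both sides. Create a job for the page of $V$ in each interval $(j\mu,(j+1)\mu]$, $j\ge0$, that lies in $V^*$. This creates at most six jobs.

The window $W$ of a remaining request meets a selected $V$ for the same page with $|V|\le|W|$. Hence $W\cap V^*$ contains $|V|\ge2\mu-1$ consecutive slots, and so it contains the interval of one of these jobs. Any schedule of the jobs therefore satisfies the request within $W$.

If a job of $V$ has its interval inside $I$, then $|V|\le2|I|$, and $V$ lies in $I$ extended by $4|I|$ on both sides. By Claim 4, there are $O(|I|\log\log n)$ such jobs. So speed $O(\log\log n)$ suffices. ∎

## 4 Lower Bounds on the Coding Gap

All our instances come from periodic codes over $\Sigma=\{0,1\}$. A *pattern* of period $T$ consists of a code $(X_t)_{t\in\mathbb Z}$ and a set of its windows. Both must be invariant under a shift by $T$, and no two windows for the same page may have the same start.

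The *spacing* $g(W)$ is the distance from $r(W)$ to the start of the next window of the pattern for the same page. Let $N$ be the number of windows starting in $[1,T]$, and let $\Phi$ be the sum of $|W|/g(W)$ over these windows.

**LEMMA 4.1.** *If a pattern uses at most $n$ pages, then $G_s(n)\ge(N-sT)/\Phi$. The bound also holds against fractional schedules.*

*Proof.* Let $K$ be large. For each window $W$ starting in $[1,KT]$, create a request for its page at time $r(W)-1$, with weight $1/g(W)$. The code has total weighted response time at most $K\Phi$.

Given an uncoded schedule of speed $s$, let $y(W)$ be the amount of the page of $W$ transmitted in $[r(W),\ r(W)+g(W))$. At least a $1-y(W)$ fraction of the request waits longer than $g(W)$. So its weighted response time is at least $1-y(W)$, whether the schedule is integral or fractional.

Discard the last request for each page. The remaining intervals lie in $[1,KT]$, and those of one page are disjoint. Summing over the remaining requests gives
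$$\sum_W(1-y(W))\ge KN-n-sKT.\tag{4.5}$$
Divide by $K\Phi$ and let $K\to\infty$. ∎

### 4.1 Equal Speeds

*Lower bound in Theorem 1.1.* We may assume $n\ge3$. Let $R=\lfloor\sqrt{n/3}\rfloor$. A period consists of $R$ rounds of $D=R^2+3R$ slots each, so $T=RD$. Each of the $R$ rounds has its own pages $a_1,\dots,a_R,b_1,\dots,b_R$. All rounds share filler pages $f_1,\dots,f_{R^2}$. This makes $3R^2\le n$ pages. A round transmits
$$b_1,\dots,b_R,\quad a_1\oplus b_1,\dots,a_R\oplus b_R,\quad f_1,\dots,f_{R^2},\quad a_1,\dots,a_R.$$
Numbering the slots of the round from 1, we use the following windows.

| Page | Window | Length | Spacing |
|---|---|---|---|
| $b_j$ | $\{j\}$ | $1$ | $R$ |
| $a_j$ | $[j,\ R+j]$ | $R+1$ | $R^2+2R$ |
| $b_j$ | $[R+j,\ R^2+2R+j]$ | $R^2+R+1$ | $T-R$ |
| $a_j$ | $\{R^2+2R+j\}$ | $1$ | $T-R^2-2R$ |
| $f_j$ | $\{2R+j\}$ | $1$ | $D$ |

In the second and third rows, the page is the XOR of the first and last symbols of the window. The ratio of length to spacing is at most $1/R$ in the first four rows, and at most $1/R^2$ in the last. So each round contributes at most 5 to $\Phi$, and $\Phi\le5R$. Each round has $D+R$ windows, so $N-T=R^2$. Lemma 4.1 gives the bound $R/5$. ∎

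*Proof of Theorem 1.5.* Let $T=2n-1$, and define one period by
$$X_t=A_1\oplus\dots\oplus A_t\quad(1\le t\le n),\qquad X_{n+t}=A_{t+1}\oplus\dots\oplus A_n\quad(1\le t<n).$$
Page $p$ has the windows $\{p-1,p\}\cap[1,T]$ and $\{n+p-1,n+p\}\cap[1,T]$. So $N=T+1$, all lengths are at most 2, and all spacings are at least $n-1$.

Take the instance of Lemma 4.1 with $K=n+1$. By (4.5), every uncoded schedule of speed 1 has $y(W)=0$ for some $W$. That request has response time at least $g(W)+1\ge n$. ∎

### 4.2 Construction for Higher Speeds

Fix $s\ge1$ and an integer $M\ge s+1$. Set
$$k=s+1,\qquad L=4s2^k,\qquad\Pi=M^{L+2^k}.$$

**Defining the Pages.** There is one page for each *class* $c\in\{0,\dots,k-1\}$, each residue modulo $2^c$, and each residue modulo $\Pi$. For integers $x$ and $\tau$, let $A(c,x,\tau)$ denote the page indexed by $c$, $x\bmod2^c$ and $\tau\bmod\Pi$. We think of $\tau$ as its birth time.

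**Defining the Code.** Time is divided into *frames* of $q=L+2(2^k-1)$ slots. Frame $f\in\mathbb Z$ contains the following packets, in a fixed order.

- *Birth packets.* For each $c$ and each $0\le x<2^c$, the page $A(c,x,f)$.
- *Mixed packets.* For each $0\le x<L$, the symbol
$$\bigoplus_{c=0}^{k-1}A\big(c,\ x,\ f-(k-c)M^x\big).$$
- *Closing packets.* For each $c$ and each $L\le x<L+2^c$, the page $A(c,\ x,\ f-(k-c)M^x)$.

The code has period $T=q\Pi$.

**Defining the Windows.** For $0\le x<L+2^c$ and $\tau\in\mathbb Z$, let $W(c,x,\tau)$ consist of all slots in the frames
$$\tau+M^x,\ \dots,\ \tau+kM^{x+2^c-1}.$$
The pattern uses the intervals $W(c,x,\tau)$ with $x<L$, each labelled with the page $A(c,x,\tau)$.

### 4.3 Completeness

We check that these intervals are windows.

**LEMMA 4.2.** *For every class $c$, every $0\le x<L+2^c$ and every $\tau$, the page $A(c,x,\tau)$ can be decoded from $W(c,x,\tau)$.*

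*Proof.* We use induction on $c$. Write $W=W(c,x,\tau)$. The frame $f=\tau+(k-c)M^x$ belongs to $W$. If $x\ge L$, the page is a closing packet of this frame.

Otherwise, the mixed packet with index $x$ in frame $f$ is the XOR of our page and the pages
$$A(c',x,\tau'),\qquad c'\ne c,\quad\tau'=\tau+(c'-c)M^x.$$
It suffices to decode each of these from $W$.

If $c'>c$, then $\tau+M^x\le\tau'\le f$. So the birth packet of $A(c',x,\tau')$ lies in $W$.

If $c'<c$, put $x'=x+2^{c'}$, which is less than $L+2^{c'}$. Then $A(c',x,\tau')=A(c',x',\tau')$, and by induction this page can be decoded from $W(c',x',\tau')$. Since $M\ge k$, the first frame of that interval is
$$\tau'+M^{x'}\ge\tau-(k-1)M^x+M^{x+1}\ge\tau+M^x.$$
Its last frame is
$$\tau'+kM^{x+2^{c'+1}-1}\le\tau+kM^{x+2^c-1}.$$
Hence $W(c',x',\tau')\subseteq W$. ∎

### 4.4 Soundness

**LEMMA 4.3.** *The pattern satisfies $(N-sT)/\Phi\ge M/(4k^2)$.*

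*Proof.* There are $N=kL\Pi$ windows per period. Therefore
$$N-sT=\Pi\big(L-2s(2^k-1)\big)\ge\Pi L/2.$$

The window $W(c,x,\tau)$ occupies at most $kM^{x+2^c-1}$ frames. If $x+2^c<L$, the next window for its page starts in frame $\tau+M^{x+2^c}$. Otherwise it starts after frame $\tau+\Pi\ge\tau+M^{x+2^c}$. In both cases the spacing is at least $M^{x+2^c}-M^x\ge M^{x+2^c}/2$ frames.

Thus $|W|/g(W)\le2k/M$ for every window, and $\Phi\le2k^2L\Pi/M$. ∎

It remains to choose $M$. The number of pages is
$$(2^k-1)\Pi\le M^{L+2^{k+1}}\le M^{12s2^s}.$$
Take $M=\lfloor n^{1/(12s2^s)}\rfloor$. If $M\ge s+1$, Lemmas 4.1–4.3 give
$$G_s(n)\ge\frac{M}{4(s+1)^2}\ge\frac{n^{1/(12s2^s)}}{8(s+1)^2}.$$
If $M\le s$, the right-hand side is less than 1, and an instance with a single request shows that $G_s(n)\ge1$. This completes the proof of Theorem 1.2.

Finally, suppose $s\le(1-\epsilon)\log\log n$. Then $2^s\le(\log n)^{1-\epsilon}$, so
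$$\log G_s(n)\ge\frac{(\log n)^\epsilon}{12\log\log n}-O(\log\log\log n).$$
For large $n$ this is at least $(\log n)^{\epsilon/2}$, which proves Theorem 1.3(i). ∎
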